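\documentclass[reprint,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\psucc}{p_{\rm succ}}
\newcommand{\pstar}{p^\star}
\newcommand{\pg}{\hat p_g}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A Short Proof of the Dichotomy for Spectral Filtering in Quantum Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Low-pass filtering the amplitudes of a quantum circuit Born machine requires
post-selection. Roth showed that a fixed post-selection budget leaves two
possibilities: either the output can be sampled classically from a constant
number of Fourier coefficients, or the filter has no fixed cutoff. We give a
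simpler, self-contained proof. One application of the Cauchy--Schwarz inequality
to the Born rule bounds the number of coefficients. Rounding the truncated
Fourier series \emph{upwards} on a coarse grid then gives the sampler. The proof
needs no passage through the $\ell^2$ norm of the distribution, no
renormalization estimate, no root finding, and no inversion of a distribution
function. It also gives a stronger conclusion: the truncated series converges
uniformly, and a sample is one entry of a constant-size table followed by fair
coin flips.
\end{abstract}

\maketitle

\section{Introduction}

Generative modeling is a natural task for a quantum computer, because measuring
a state already produces samples. Quantum circuit Born machines use this by
training the state until its measurement statistics resemble the
data~\cite{liu,benedetti}. Like other models, they need regularization.
Belis \emph{et al.}~\cite{belis} proposed to provide it before measurement, by
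damping high frequencies between a quantum Fourier transform and its inverse.

Recently, Roth~\cite{roth} analyzed this proposal at a fixed post-selection
cost. The main result, Theorem~1 of that work, is a dichotomy. If a bounded
passband is affordable, the output has a constant-size Fourier description and
an efficient classical sampler. Otherwise the filter has no fixed cutoff. Most
of the proof concerns the first case. It bounds the Fourier coefficients of the
output lag by lag, and converts their tail into a total-variation error through
Parseval's theorem and a comparison of norms. The truncated series can be
negative, so it is clipped and renormalized, with an error estimate for each
step. To sample, one locates its sign changes, sums geometric series over the
resulting arcs, and inverts the distribution function.

In this work, we replace that chain by two steps. First, the hypotheses make the
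filter itself square-summable, so the whole truncation error can be bounded at
once. Second, the clipped series never has to be sampled. \emph{Any}
distribution lying below a slightly raised copy of it is accurate enough. We
obtain one by rounding up and filling a table until it is full, and the same
rounding absorbs all errors of finite precision. For the second case of the
dichotomy, which was already short, we keep the idea of Ref.~\cite{roth}.

The tools have precedents. The first step is the usual Cauchy--Schwarz argument
for absolute convergence of a Fourier series~\cite{katznelson}. The closest
antecedent of the second is the sampling of nonnegative band-limited densities
by drawing a grid point and adding noise~\cite{olofsson,daas}. Tables with
repeated entries are classical~\cite{marsaglia}. Our one-sided error estimate
adapts the argument that clipping and normalizing a density estimate does not
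increase its $L^1$ error~\cite{devroye}. Rejection from the uniform distribution
is another route from few Fourier coefficients to
samples~\cite[Prop.~5]{dunjko}, although it does not give a fixed table. No
result from these works is assumed below.

Section~\ref{sec:framework} fixes the setting, and Sec.~\ref{sec:results} states
the two steps and the dichotomy. Section~\ref{sec:examples} gives examples, and
Sec.~\ref{sec:discussion} concludes. The complete proof of the dichotomy is in
Appendices~\ref{app:compact}--\ref{app:dichotomy}.

\section{Framework}
\label{sec:framework}

This section recalls the definitions and hypotheses of Ref.~\cite{roth}.

\subsection{Quantum Generative Models}

Let $N=2^n$ and $\omega=e^{2\pi i/N}$. A Born machine with unit amplitude vector
$(a_x)_{0\le x<N}$ has output distribution $p(x)=|a_x|^2$. Amplitudes and real
functions $f$ are transformed as
\begin{equation*}
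 \hat a(k)=\frac1{\sqrt N}\sum_x a_x\omega^{-kx},\qquad
 \hat f(m)=\sum_x f(x)\omega^{-mx}.
\end{equation*}
Frequencies $k,l$ and lags $m$ range over $I=\{-N/2,\dots,N/2-1\}$, and
arguments of functions on $I$ are reduced modulo $N$. We have
$\sum_k|\hat a(k)|^2=1$ and $|\hat f(m)|\le\|f\|_1$.

Write $\TV(u,v)=\frac12\|u-v\|_1$ and $t_+=\max(t,0)$. For real functions $u,v$
with the same sum,
\begin{equation}
 \TV(u,v)=\sum_x\big(u(x)-v(x)\big)_+ .
 \label{eq:onesided}
\end{equation}
The truncation of a distribution $P$ at an integer $M\ge0$ is
\begin{equation}
 P^{\le M}(x)=\frac1N\sum_{m\in I,\ |m|\le M}\hat P(m)\,\omega^{mx}.
\end{equation}
It is real and sums to one, but can be negative. The mode count
$M^\star(P;\epsilon)$ is the least $M$ with $\TV(P,P^{\le M})\le\epsilon$.

\subsection{Spectral Filtering}

A magnitude filter $g:I\to[0,1]$ multiplies $\hat a(k)$ by $g(k)$.
Post-selection succeeds with probability $\psucc=\sum_kg(k)^2|\hat a(k)|^2$.
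Expanding the square in the Born rule gives the filtered distribution,
\begin{equation}
 Np_g(x)=\frac1{\psucc}\sum_{k,l}g(k)g(l)\,\hat a(k)\hat a^*(l)\,\omega^{(k-l)x}.
 \label{eq:born}
\end{equation}
The coefficient of $\omega^{mx}$ collects the pairs with $k-l\equiv m$, so
\begin{equation}
 \pg(m)=\frac1{\psucc}\sum_kW_m(k)\rho_m(k),
 \label{eq:modes}
\end{equation}
where $W_m(k)=g(k)g(k-m)\in[0,1]$ and $\rho_m(k)=\hat a(k)\hat a^*(k-m)$. The
case $g\equiv1$ reads $\hat p(m)=\sum_k\rho_m(k)$.

We consider families $\{g_\sigma\}_{\sigma>0}$ with the two properties assumed
in Ref.~\cite{roth}, in its Lemma~1 and at the start of its Appendix~D.
\begin{itemize}
 \item[(H1)] \emph{Overlap profile.} For all $k,m\in I$,
 $g_\sigma(k)g_\sigma(k-m)\le s(|m|/\sigma)$, where $s:[0,\infty)\to[0,1]$ is
 fixed, non-increasing and square-integrable.
 \item[(H2)] \emph{Stretched form.} $g_\sigma(k)=G(|k|/\sigma)$, where
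 $G:[0,\infty)\to[0,1]$ is fixed, continuous and non-increasing, and $G(0)=1$.
\end{itemize}
Given a threshold $\pstar\in(0,1)$ and one input state for each $n$, the
affordable passband scale $\sigma^\star(n)$ is the least $\sigma$ with
$\psucc\ge\pstar$.\footnote{If every $\sigma>0$ is affordable, take any value,
say $\sigma^\star=1$. The proof of the dichotomy uses affordability and never
minimality.}

Classical smoothing replaces $p$ by the convolution $p\star K$, with $K$ in the
set $\mathcal K$ of symmetric probability distributions on $\mathbb Z_N$. This
multiplies $\hat p(m)$ by $\hat K(m)\in[-1,1]$, so the mode stays in
$\Lambda_m=\mathbb R\,\hat p(m)$. This set is a line at the \emph{regular} lags
$\mathcal S=\{m:\hat p(m)\neq0\}$. The gap and the phase certificate are
\begin{align}
 \Phi_g&=\inf_{K\in\mathcal K}\TV(p\star K,p_g),\\
 C_g&=\tfrac12\max_{m\in\mathcal S}\dist\big(\pg(m),\Lambda_m\big).
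 \label{eq:certificate}
\end{align}
The distance in Eq.~\eqref{eq:certificate} is the modulus of the coherent
residual $R_g(m)$ of Ref.~\cite{roth}.

\section{Results}
\label{sec:results}

We first bound the number of modes, then turn the modes into a sampler, and
finally account for the phases.

\subsection{Spectral Compactness}

The only property of the filter needed here is a square-summable majorant.

\begin{lemma}[Uniform truncation]\label{lem:compact}
Let $d\in\ell^2(\mathbb Z)$ be nonnegative with $g\le d$ on $I$. For every input
with $\psucc\ge\pstar$ and all $x$ and $M$,
\begin{equation}
 N\big|p_g(x)-p_g^{\le M}(x)\big|\le\tau_M,
\end{equation}
where
\begin{equation*}
 \tau_M=\frac1{\pstar}
 \Bigg(\sum_{\substack{k,l\in\mathbb Z\\|k|+|l|>M}}d(k)^2d(l)^2\Bigg)^{1/2}.
\end{equation*}
\end{lemma}

The proof, in Appendix~\ref{app:compact}, applies Cauchy--Schwarz to
Eq.~\eqref{eq:born}. The sum in $\tau_M$ is the tail of a convergent series that
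involves neither $n$ nor the state. Hence $\tau_M\to0$ uniformly in both.

\subsection{A Table Sampler}

A \emph{table sampler} stores a list of bit strings of a common length, where
the number of entries is a power of two. It picks an entry uniformly and appends
fair bits until the string has length $n$. The result is read as an integer $x$,
most significant bit first.

\begin{lemma}[Rounding up]\label{lem:table}
Let $P$ be a distribution with $\TV(P,P^{\le M})\le\epsilon$. Put
$L=7M(M+1)+1$, and let $J\ge1$ be the least power of two with
$J\ge2L/\epsilon$. There is a table sampler with at most $J^2$ entries whose
output distribution $q$ satisfies $\TV(q,P)\le2\epsilon$. The table is computed
from the coefficients $\hat P(m)$, $|m|\le M$, in time polynomial in $M$ and
$J$. Each sample uses $n+\log_2J$ fair bits.
\end{lemma}

The construction is in Appendix~\ref{app:table}. Each string of leading bits
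receives a quota of entries, found by rounding $P^{\le M}$ up. Together the
quotas are enough to fill the table. It does not matter which ones are left
unmet, because Eq.~\eqref{eq:onesided} counts only the points where $q$ is too
large.

\subsection{Dichotomy for Magnitude Filters}

To express that a certificate comes from the input, set
\begin{equation}
 \Theta=\tfrac12\max_{m\in\mathcal S}\sum_k\dist\big(\rho_m(k),\Lambda_m\big).
\end{equation}
This quantity does not involve the filter. It vanishes exactly when, at each
regular lag, the nonzero products $\rho_m(k)$ have the same phase modulo $\pi$.
As in Ref.~\cite{roth}, an input is \emph{phase-trivial} if
$\hat a(k)=e^{i\alpha}\omega^{tk}r_k$ on $I$, with $\alpha$ and all $r_k$ real
and $2t\in\mathbb Z$.

\begin{proposition}[Origin of the certificate]\label{prop:phase}
Every magnitude filter with $\psucc\ge\pstar$ satisfies
\begin{equation}
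 C_g\le\Phi_g\qquad\text{and}\qquad C_g\le\Theta/\pstar .
 \label{eq:phase}
\end{equation}
Phase-trivial inputs have $\Theta=0$.
\end{proposition}

We can now state the classification.

\begin{theorem}[Dichotomy; Theorem~1 of Ref.~\cite{roth}]\label{thm:dichotomy}
Fix $\epsilon>0$, $\pstar\in(0,1)$ and a filter family obeying (H1) and (H2).
For any family of inputs, with $g=g_{\sigma^\star(n)}$, exactly one of the
following holds.
\begin{itemize}
\item[(I)] \emph{Classically reproducible.} The scale $\sigma^\star(n)$ is
bounded. Then $M^\star=M^\star(p_g;\epsilon)$ has a bound independent of $n$ and
of the input phases. The coefficients $\pg(m)$, $|m|\le M^\star$, yield a table
sampler of size $O(1)$ that runs in time $O(n)$ and is within $2\epsilon$ of
$p_g$ in total variation. No condition on $C_g$ or $\Phi_g$ is needed.
\item[(II)] \emph{No affordable cutoff.} The scale $\sigma^\star(n)$ is
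unbounded. Along every subsequence on which it diverges, $g(k)\to1$ for each
fixed $k$, so no fixed frequency is attenuated in the limit. There are two
branches.

(a) \emph{Certified.} If $C_g\not\to0$, then the gap $\Phi_g$ and the input
phase content $\Theta$ stay bounded away from zero along a common subsequence.

(b) \emph{Uncertified.} If $C_g\to0$, then no regular lag certifies a
separation:
\begin{equation*}
 \max_{m\in\mathcal S}\,\min_{h\in\mathbb R}|\pg(m)-h\hat p(m)|\to0 .
\end{equation*}
\end{itemize}
In both cells the filter enters only through the real window $W_m$ and the cost
$\psucc$. It cannot produce a certificate without spectral phase in the input,
since $C_g\le\Theta/\pstar$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:dichotomy}. Reference~\cite{roth}
phrases cell~(II) and the closing assertion in words, and we have written them
as the statements established in its Appendix~D. In particular, separation by a
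single lag and its attribution to the input refer to the coherent residual.
Section~\ref{sec:amplified} shows that this reading is necessary. Cell~(I) is
stronger than the original, which asks only for a $\mathrm{poly}(n)$-time
sampler.

\section{Examples}
\label{sec:examples}

This section makes the bounds explicit and examines the scope of branch~(b). It
is not used in the proof of Theorem~\ref{thm:dichotomy}.

\subsection{Gaussian and polynomial profiles}

For the Gaussian low-pass, take $d(k)=e^{-k^2/2\sigma^2}$, which equals $g$ on
$I$. If $|k|+|l|>M$, then $k^2+l^2>M^2/2$, so
$d(k)d(l)\le e^{-M^2/4\sigma^2}$. With $\sum_kd(k)\le1+\sqrt{2\pi}\,\sigma$,
this gives
\begin{equation}
 \tau_M\le\frac{1+\sqrt{2\pi}\,\sigma}{\pstar}\,e^{-M^2/8\sigma^2}.
\end{equation}
At fixed $\sigma$ and $\pstar$ we recover the rate
$M^\star=O(\sqrt{\ln(1/\epsilon)})$ of Ref.~\cite{roth}.

Suppose instead that $s(u)=O(u^{-\gamma})$ with $\gamma>1/2$, and let
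$\sigma\ge1$. Take $d(k)=s(|k|/\sigma)$, as in Eq.~\eqref{eq:majorant} below.
Every pair in $\tau_M$ has $|k|>M/2$ or $|l|>M/2$, so
$\tau_M^2=O(\sigma^{1+2\gamma}M^{1-2\gamma})$. The table therefore has
polynomial size whenever $\sigma^\star(n)$ and $1/\epsilon$ are polynomial in
$n$. This covers the extension noted after the theorem in Ref.~\cite{roth}.

\subsection{An amplified mode}
\label{sec:amplified}

Post-selection can enlarge a mode without rotating it, and Roth observes that
the certificate misses this effect~\cite[Eq.~(21)]{roth}. To measure it, define
\begin{align*}
 A_g&=\tfrac12\max_m\big(|\pg(m)|-|\hat p(m)|\big),\\
 \Delta_g&=\tfrac12\max_m\min_{K\in\mathcal K}|\pg(m)-\hat K(m)\hat p(m)| .
\end{align*}
Thus $\Delta_g\le\Phi_g$ is the largest separation of any kind visible at a
single lag, regular or not.

\begin{proposition}[Single-lag separation]\label{prop:single}
For every input and magnitude filter with $\psucc>0$,
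\begin{equation}
 A_g\le\Delta_g\le A_g+C_g .
\end{equation}
Moreover, for every $\pstar\in(0,1)$ and every filter family obeying (H1) and
(H2), there is a phase-trivial input family in cell~(II) with
$\liminf_n A_g\ge(1-\pstar)/8$.
\end{proposition}

The proof is in Appendix~\ref{app:single}. In branch~(b), the stronger
conclusion $\Delta_g\to0$ therefore holds exactly when $A_g\to0$, and it can
fail.

\section{Discussion and Conclusion}
\label{sec:discussion}

We have derived the classical cell of the dichotomy from the tail of a
convergent series and a rounding rule. The resulting sampler shows how little
structure a bounded passband leaves. Up to error $2\epsilon$, all but a constant
number of the $n$ measured bits are independent fair coins. Each output bit of
the sampler depends on a constant number of random bits, so the sampler is a
classical circuit of constant depth and bounded fan-in.

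Two limitations apply. As in Ref.~\cite{roth}, the sampler is given the Fourier
coefficients, and we do not claim that they can be computed efficiently from a
circuit description. Also, we have not optimized constants, on which the theorem
places no demand. Lemma~\ref{lem:compact} controls a stronger norm than Lemma~1
of Ref.~\cite{roth}, and for slowly decaying profiles its cutoff can grow faster
with $\sigma$.

\appendix
\onecolumngrid

\section{Spectral Compactness}
\label{app:compact}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Truncation removes from Eq.~\eqref{eq:born} the set $E$ of pairs $(k,l)$ whose
lag $m\in I$, $m\equiv k-l$, has $|m|>M$. Since $m$ has least modulus in its
residue class, these pairs satisfy $|k|+|l|\ge|k-l|\ge|m|>M$. By
Cauchy--Schwarz and $\sum_k|\hat a(k)|^2=1$,
\begin{equation*}
 N\big|p_g(x)-p_g^{\le M}(x)\big|
 \le\frac1{\pstar}\Big(\sum_{E}g(k)^2g(l)^2\Big)^{1/2}
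 \Big(\sum_{E}|\hat a(k)|^2|\hat a(l)|^2\Big)^{1/2}
 \le\tau_M .\qedhere
\end{equation*}
\end{proof}

\section{Table Sampler}
\label{app:table}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Write $f=P^{\le M}$ and $B=\min(J,N)$. Cut $\{0,\dots,N-1\}$ into $B$ equal
blocks, labeled by the leading $\log_2B$ bits.

\emph{Round up.} If $x$ lies in the block with first point $y$, then
$|x-y|<N/J$. Since $|\hat P(m)|\le1$,
\begin{equation*}
 |JNf(x)-JNf(y)|\le J\sum_{|m|\le M}|\omega^{mx}-\omega^{my}|
 \le\sum_{|m|\le M}2\pi|m|\le L-1 .
\end{equation*}
For each block, compute an integer within distance $1$ of $JNf(y)$ and add $L$.
This defines an integer-valued function $c$, constant on blocks, with
\begin{equation}
 JNf(x)\le c(x)\le JNf(x)+2L\qquad\text{for all }x.
 \label{eq:quota}
\end{equation}

\emph{Fill the table.} Since $f$ sums to one, the lower bound in
Eq.~\eqref{eq:quota} shows that the mean of $c$ is at least $J$. Its values on
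the $B$ blocks thus add up to at least $BJ$. Go through the blocks, write each
label $c_+$ times, and stop when the table has $BJ$ entries.

\emph{Bound the error.} The upper bound in Eq.~\eqref{eq:quota} and
$2L/J\le\epsilon$ give
\begin{equation*}
 q(x)\le\frac{c(x)_+}{BJ}\cdot\frac BN\le\Big(f(x)+\frac\epsilon N\Big)_+ .
\end{equation*}
So at each point either $q=0$ or $q\le f+\epsilon/N$. As $P\ge0$, both cases
give $(q-P)_+\le(f-P)_++\epsilon/N$. Summing over $x$ and using
Eq.~\eqref{eq:onesided} on both sides yields
$\TV(q,P)\le\TV(f,P)+\epsilon\le2\epsilon$.

\emph{Cost.} The only numerical work is to evaluate the $B$ sums
$Nf(jN/B)=\sum_{|m|\le M}\hat P(m)e^{2\pi imj/B}$ to accuracy $1/(2J)$. This
needs $O(\log(2LJ))$ bits of each coefficient and time polynomial in $M$ and
$J$. A sample uses $\log_2(BJ)$ bits to select an entry and $n-\log_2B$ bits to
complete it.
\end{proof}

\section{Proofs of Prop.~\ref{prop:phase} and Theorem~\ref{thm:dichotomy}}
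\label{app:dichotomy}

\begin{proof}[Proof of Prop.~\ref{prop:phase}]
Fix $m\in\mathcal S$. For every $K\in\mathcal K$ the point $\hat K(m)\hat p(m)$
lies on $\Lambda_m$, so
\begin{equation*}
 \dist\big(\pg(m),\Lambda_m\big)\le|\pg(m)-\hat K(m)\hat p(m)|
 \le\|p_g-p\star K\|_1 .
\end{equation*}
This gives $C_g\le\Phi_g$. The distance to a line through the origin is a
seminorm over $\mathbb R$. Hence Eq.~\eqref{eq:modes} and $0\le W_m\le1$ give
$\dist(\pg(m),\Lambda_m)\le\sum_k\dist(\rho_m(k),\Lambda_m)/\pstar$, and so
$C_g\le\Theta/\pstar$.

For a phase-trivial input, $\rho_m(k)=\pm\omega^{tm}r_kr_{k-m}$, where the sign
arises from reducing $k-m$ modulo $N$ and $\omega^{tN}=\pm1$. All these terms
lie on the line $\mathbb R\,\omega^{tm}$, and so does their nonzero sum
$\hat p(m)$. That line is therefore $\Lambda_m$, and $\Theta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
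The sequence $\sigma^\star(n)$ is either bounded or unbounded.

\emph{Cell (I).} Let $\sigma^\star(n)\le\sigma_0$ for all $n$. Taking $m=k$ in
(H1) and using $g(0)=1$,
\begin{equation}
 g(k)=g(k)g(0)\le s(|k|/\sigma_0)=:d(k),\qquad
 \sum_{k\in\mathbb Z}d(k)^2\le1+2\sigma_0\int_0^\infty s(u)^2\,du<\infty ,
 \label{eq:majorant}
\end{equation}
because $s$ is non-increasing. Choose $M_0$ with $\tau_{M_0}\le2\epsilon$. It
depends only on $s$, $\sigma_0$, $\pstar$ and $\epsilon$, and
Lemma~\ref{lem:compact} gives $M^\star\le M_0$. Lemma~\ref{lem:table} with
$P=p_g$ and $M=M^\star$ supplies the sampler.

\emph{Cell (II).} Along a subsequence with $\sigma^\star\to\infty$, (H2) gives
$g(k)=G(|k|/\sigma^\star)\to G(0)=1$ for each fixed $k$. In branch~(a),
$C_g\ge\eta$ for some $\eta>0$ and infinitely many $n$. For these $n$,
Eq.~\eqref{eq:phase} gives $\Phi_g\ge\eta$ and $\Theta\ge\pstar\eta$. In
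branch~(b), the displayed maximum equals $2C_g$ by Eq.~\eqref{eq:certificate}.

The closing assertion consists of Eqs.~\eqref{eq:modes} and~\eqref{eq:phase},
which hold in both cells.
\end{proof}

\section{Single-lag separation}
\label{app:single}

\begin{proof}[Proof of Prop.~\ref{prop:single}]
The lower bound follows from $|\hat K(m)|\le1$. The lag $m=0$ contributes zero
to both maxima, so $A_g\ge0$ and we may assume $m\ne0$ for the upper bound.
Since $N$ is a power of two, some $u$ has $\omega^{mu}=-1$. Mixtures of the
point mass at $0$ and the uniform distribution on $\{u,-u\}$ then realize every
value $\hat K(m)\in[-1,1]$. The minimum over $K$ is thus the distance from
$\pg(m)$ to the segment with endpoints $\pm\hat p(m)$. If $\hat p(m)=0$, this
distance is $|\pg(m)|\le2A_g$. Otherwise, project $\pg(m)$ orthogonally onto
$\Lambda_m$. This moves it by at most $2C_g$ and does not increase its modulus,
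so the projection is within $2A_g$ of the segment.

For the example, let $N\ge8$ and take the real spectrum
\begin{equation*}
 \hat a(0)=\hat a(1)=\sqrt{\pstar/4},\qquad \hat a(-N/2)=\sqrt{1-\pstar/2},
\end{equation*}
with all other entries zero. It is phase-trivial, so $C_g=0$. Taking $k=m=1$ and
$\sigma=1/v$ in (H1) shows that $G(v)\le s(v)\to0$ as $v\to\infty$. Hence
$\psucc$ rises continuously from $\pstar/4$ to $1$ as $\sigma$ runs over
$(0,\infty)$, and it equals $\pstar$ at $\sigma^\star$. The frequencies $0$ and
$1$ contribute at most $\pstar/2$, so $G(N/2\sigma^\star)^2\ge\pstar/2$. Thus
$N/\sigma^\star$ is bounded and $\sigma^\star\to\infty$. The only pair in the
support with lag $1$ is $(k,l)=(1,0)$. Therefore $\hat p(1)=\pstar/4$, while
$\pg(1)=G(1/\sigma^\star)/4\to1/4$, and $\liminf_nA_g\ge(1-\pstar)/8$.
\end{proof}

\twocolumngrid
\end{document}
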